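# SHARP EFFICIENCY THRESHOLDS FOR OBSERVATIONAL STUDIES WITH NETWORK INTERFERENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Propagation-Integrated Inference (PIN) estimates exposure effects on a network. We study how far its asymptotic variance can be lowered. Our local minimax model has fixed potential outcomes, independent treatments, overlap, and neighborhoods of size at most $n^{\eta+o(1)}$ with $\eta<1/4$. Black-box fits give the propensities to accuracy $n^{-a}$ and the exposure means to accuracy $n^{-b}$, where $1/2-a<b<1/2-\eta$, and a consistent working model of the outcomes is available. We split the PIN variance by Hoeffding order. The part of order $k$ can be removed on every network if $a>\{1+(k-1)\eta\}/(2k)$. No estimator can remove it if $a<(1-2\eta)/(2k)$. For $k\ge2$, this lower bound assumes that interference may reach a constant factor farther than the working model, and that treatment variances sum to at least $8\log n$ in each neighborhood. Outside the windows between these thresholds, the bounds give the exact minimax constant. Every point of a window is the threshold of some instance, and inside a window the Hoeffding variances do not determine the risk. We also show that the range condition cannot be dropped.

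## 1 INTRODUCTION

Under network interference, the outcome of a node responds to treatments elsewhere in the network. An exposure mapping summarizes those treatments, and the exposure effect averages over whatever the summary omits (Leung, 2022). In an observational study, this average is taken under propensities that must be estimated. Anonymous (2027) proposes PIN for this problem and proves that it is asymptotically normal. The nuisance rates enter that theorem only as conditions and do not affect the limiting variance. We ask whether another estimator can do better.

Three challenges arise. The *Removal* challenge is to find the part of the variance that approximate propensities allow us to subtract. The *Overlap* challenge is that a lower bound must perturb many growing, intersecting neighborhoods while keeping the treatments independent. The *Leakage* challenge is that accurate exposure means can turn the observed outcomes into measurements of the propensities.

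For *Removal*, we subtract the high-order Hoeffding components of the PIN influence function. For *Overlap*, we construct a mixture of product designs whose likelihood ratio is a matching polynomial. For *Leakage*, we construct fixed potential outcomes that keep the exposure means in place and reveal nothing beyond the treatments.

In the local model of Section 2, the results take the following form. Let $v_k$ be the part of the scaled PIN variance of Hoeffding order at most $k$. Then $v_k$ is the exact minimax constant whenever
$$\frac{1+k\eta}{2(k+1)}<a<\frac{1-2\eta}{2k},$$
subject to Assumption 3 when $k\ge2$. Neither endpoint can be improved. On a cycle with linear spillovers and treatment probability $p$, the efficiency of PIN is exactly $p$ for $1/4<a<1/2$.

## 2 NETWORK INTERFERENCE

Let $B(i,r)$ be the ball of radius $r$ around node $i$ in a known network on $n$ nodes. Treatments $D_j\sim\mathrm{Bernoulli}(e_j)$ are independent. The potential outcome $Y_i(d)$ is a fixed function of the treatments in $B(i,R)$, and we observe $D$ and $Y_i=Y_i(D)$. For a binary exposure $T_i$, define
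$$\pi_i(t)=P_e(T_i=t),\qquad \mu_i(t)=E_e[Y_i\mid T_i=t],\qquad \tau=\frac1n\sum_i\{\mu_i(1)-\mu_i(0)\}.$$

Fix $1\le R_0\le R$ and write $N_i=B(i,R_0)$. The analyst holds deterministic propensity fits $\bar e_j$ and working outcome functions $g_i:\{0,1\}^{N_i}\to[-1,1]$. Let $\bar P,\bar E,\bar\pi_i,\bar m_i,\bar\tau$ denote $P_e,E_e,\pi_i,\mu_i,\tau$ at the center $(e,Y)=(\bar e,g)$. Put
$$w_i=\frac{2T_i-1}{\bar\pi_i(T_i)},\qquad V_i=w_i\{g_i(D)-\bar m_i(T_i)\},\qquad F=n^{-1/2}\sum_iV_i,\qquad\sigma^2=\bar EF^2.$$
At the center, $\sigma^2/n$ is the PIN variance in Theorem C.1 of Anonymous (2027).

Let $s_j^2=\bar e_j(1-\bar e_j)$ and $\chi_j=(D_j-\bar e_j)/s_j$. The products $\chi_S=\prod_{j\in S}\chi_j$ are orthonormal under $\bar P$. The Hoeffding decomposition and its partial variances are
$$F=\sum_{S\ne\emptyset}f_S\chi_S,\qquad v_k=\sum_{1\le|S|\le k}f_S^2 .$$
We write $F^{\le k}$ and $F^{>k}$ for the terms with $|S|\le k$ and $|S|>k$.

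**Assumption 1.** $L:=\max_i|B(i,2R)|\le n^{\eta+o(1)}$ with $0\le\eta<1/4$. Each $T_i$ depends on $n^{o(1)}$ treatments, all in $N_i$. Moreover $\min_js_j=n^{-o(1)}$, and $\min_{i,t}\bar\pi_i(t)$ and $\sigma^2$ are bounded away from zero.

**Assumption 2.** $1/2-a<b<1/2-\eta$. In particular, $a>\eta$.

The conditions $\eta<1/4$, $a+b>1/2$ and $a>\eta$ also appear in the PIN coverage theorem. The upper limit on $b$ excludes outcome fits so accurate that $\bar\tau$ alone could beat the sampling error.

Fix $\epsilon_n\to0$ with $\epsilon_n=n^{-o(1)}$. The local class $\mathcal C_n$ consists of all $(e,Y)$ satisfying
$$\max_j|e_j-\bar e_j|\le n^{-a},\qquad \max_{i,t}|\mu_i(t)-\bar m_i(t)|\le n^{-b},\tag{1}$$
$$\max_{i,d}|Y_i(d)-g_i(d)|\le\epsilon_n,\qquad \mathrm{Var}_e\Big\{n^{-1/2}\sum_iw_i(Y_i-g_i)\Big\}\le\epsilon_n.\tag{2}$$
Condition (1) gives the nuisance rates, with no further structure on $e$. Condition (2) says that the working model is consistent. The minimax risk is
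$$\mathcal R_n=\inf_{\hat\tau}\sup_{\mathcal C_n}E(\hat\tau-\tau)^2,$$
where $\hat\tau$ may use the data, the network, $\bar e$ and $g$.

## 3 EFFICIENCY WITH ESTIMATED PROPENSITIES: CHALLENGES

Without interference, knowing the propensity does not change the efficiency bound for the average treatment effect (Hahn, 1998). Park and Kang (2022) derive efficiency bounds under partial interference. Kandiros et al. (2026) and Karwa and Airoldi (2026) give minimax results for network experiments with known designs. Known designs also underlie the auxiliary-variable adjustment of Lu et al. (2024) and the Fourier expansions of Loomba and Eckles (2026). Our black-box formulation follows Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), who obtain minimax rates for independent observations.

The closest constructions are projected scores and higher-order orthogonal moments (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2026). Our estimator applies that idea, and $v_k$ is the order-$k$ bound of Bhattacharyya (1946) for $E_eF$. These works give sufficient nuisance rates, and Bonhomme et al. keep the nuisance dimension of each observation bounded. Here one outcome can involve $n^\eta$ propensities. To our knowledge, earlier work gives neither a matching lower bound for this problem nor the dependence of the thresholds on $\eta$.

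**Removal.** A term of order $k$ has mean $\prod_{j\in S}(e_j-\bar e_j)/s_j$. Subtracting it removes variance and adds bias, and these biases can accumulate over many sets.

**Overlap.** Moment-matching lower bounds usually place independent random signs on disjoint cells (Robins et al., 2009). A network may have no such cells. Keeping only disjoint neighborhoods would lose both the constant and the exponent.

**Leakage.** A propensity perturbation of size $n^{-a}$ typically moves $E_e[g_i\mid T_i]$ by about $n^{-a}$. When $b>a$, condition (1) forces $Y_i-g_i$ to offset this movement. The difference $Y_i-g_i$ is observed, so it can expose the perturbation.

## 4 EFFICIENCY THRESHOLDS

For $k\ge1$, define
$$a_k^-=\frac{1-2\eta}{2k},\qquad a_k^+=\frac{1+(k-1)\eta}{2k}.$$
We call $[a_k^-,a_k^+]$ the *window* of order $k$.

### 4.1 Step 1: Remove the High Orders

Consider
$$\hat\tau_k=\bar\tau+\frac1n\sum_iw_i\{Y_i-\bar m_i(T_i)\}-n^{-1/2}F^{>k}.$$
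For $k=\infty$ nothing is subtracted, and this is the augmented inverse-probability estimator.

**Proposition 4.1.** *Under Assumptions 1–2, if $k\ge0$ and $a>a_{k+1}^+$, or if $k=\infty$, then $nE(\hat\tau_k-\tau)^2=v_k+o(\sigma^2)$ uniformly on $\mathcal C_n$.*

### 4.2 Step 2: The Low Orders Cannot Be Removed

For $k\ge2$, the lower bound needs room to address *Leakage*.

**Assumption 3 (order $k$).** $R\ge8\lceil4/(a_k^--a)\rceil R_0$ and $\min_i\sum_{j\in N_i}s_j^2\ge8\log n$.

**Theorem 4.2.** *Let Assumptions 1–2 hold, and let $k\ge1$ satisfy $a<a_k^-$. If $k\ge2$, let Assumption 3 hold as well. Then*
$$n\mathcal R_n\ge v_k-o(\sigma^2).$$
*If also $\liminf v_k>0$, then every estimator satisfies, for each $z>0$,*
$$\limsup_n\inf_{\mathcal C_n}P\big\{|\hat\tau-\tau|\le z\sqrt{v_k/n}\big\}\le2\Phi(z)-1 .$$

**Corollary 4.3.** *Under the conditions of Theorem 4.2, if $a_{k+1}^+<a<a_k^-$, then $n\mathcal R_n=v_k+o(\sigma^2)$, and $\hat\tau_k$ attains this risk.*

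This range of $a$ is nonempty exactly when $\eta<1/(k^2+2k+2)$. For $\eta=0$, the windows shrink to the points $1/(2k)$.

### 4.3 Step 3: The Windows Cannot Be Narrowed

**Theorem 4.4.** *Fix $0<\eta<1/4$, $k\ge1$, $\lambda\in[1-2\eta,1-\eta]$ and $\nu\in[0,\eta]$, and put $a^*=\lambda/(2k)+\nu/2$. There is an instance satisfying Assumption 1, for every $R$, with $v_{k-1}=0$ and $v_k/\sigma^2\to(2/\pi)^k$, such that under Assumption 2*
$$n\mathcal R_n=o(\sigma^2)\ \text{ if }a>a^*,\qquad n\mathcal R_n\ge v_k-o(\sigma^2)\ \text{ if }a<a^*.$$
*The network, $\bar e$, $\sigma^2$ and all the limits $\lim v_l/\sigma^2$ do not depend on $\nu$.*

As $(\lambda,\nu)$ varies, $a^*$ covers the whole window. Thus $a_k^-$ cannot be raised in Theorem 4.2, and $a_k^+$ cannot be lowered in Proposition 4.1. Varying $\nu$ alone gives instances with the same limiting Bhattacharyya bounds of every order, for which the risk is negligible in one and comparable to the PIN variance in another.

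## 5 EXAMPLES

### 5.1 Linear Spillovers on a Cycle

Take a cycle with $\bar e_j=p$ and $g_i=(d_{i-1}+d_{i+1})/2$. Use the PIN exposure, $T_i=\mathbf 1\{D_{i-1}+D_{i+1}>0\}$. With $y_j=D_j-p$, the contribution $V_i$ is a constant multiple of
$$p(y_{i-1}+y_{i+1})+2y_{i-1}y_{i+1}.$$
The first- and second-order variances of $F$ are in the ratio $p^2:p(1-p)$, so $v_1=p\sigma^2$. For $1/4<a<1/2$ and $1/2-a<b<1/2$, Corollary 4.3 gives $n\mathcal R_n=(p+o(1))\sigma^2$. The PIN variance exceeds the optimum by the factor $1/p$.

### 5.2 Outcomes That Measure Propensities

**Proposition 5.1.** *Let $\eta=0$ and $a<1/4$, and let Assumption 2 hold. There is an instance with $R_0=1$ and $v_2=\sigma^2$ that satisfies Assumption 1 and the second part of Assumption 3, for which*
$$n\mathcal R_n=o(\sigma^2)\ \text{ if }R=1,\qquad n\mathcal R_n=(1+o(1))\sigma^2\ \text{ if }R\ge3.$$

Some condition on the range is therefore necessary in Theorem 4.2. Knowing exactly where interference stops can make the Bhattacharyya bound beatable, even with polylogarithmic neighborhoods.

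## 6 DISCUSSION

In the local model, the improvable part of the PIN variance is governed by the propensity rate and by neighborhood growth, and the thresholds $a_k^\pm$ are the best that hold across all networks. Several limits remain. The fits are deterministic, as they would be after conditioning on an independent training network. Attaining the bound uses a consistent model of the whole function $Y_i(\cdot)$, which is more than PIN requires. On bounded-degree networks Assumption 3 fails, so Theorem 4.2 covers only $k=1$. We have not determined the risk of every instance inside a window.

## REFERENCES

Anonymous (2027). Robust propagation-integrated inference for observational studies with network interference. Submitted to ICLR 2027.

S. Balakrishnan, E. H. Kennedy, and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

A. Bhattacharyya (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 8.

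S. Bonhomme, K. Jochmans, and M. Weidner (2026). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

J. Hahn (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica*, 66.

J. Jin and V. Syrgkanis (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

V. Kandiros, C. Harshaw, and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

V. Karwa and E. M. Airoldi (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

M. P. Leung (2022). Causal inference under approximate neighborhood interference. *Econometrica*, 90.

N. Linial and M. Saks (1993). Low diameter graph decompositions. *Combinatorica*, 13.

S. Loomba and D. Eckles (2026). Off-policy causal estimation in networks. arXiv:2609.02756.

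X. Lu, Y. Wang, and Z. Zhang (2024). Adjusting auxiliary variables under approximate neighborhood interference. arXiv:2411.19789.

L. Mackey, V. Syrgkanis, and I. Zadik (2018). Orthogonal machine learning: Power and limitations. *ICML*.

R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.

C. Park and H. Kang (2022). Efficient semiparametric estimation of network treatment effects under partial interference. *Biometrika*, 109.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3.

N. Ross (2011). Fundamentals of Stein's method. *Probability Surveys*, 8.

A. van der Vaart and J. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

R. Waterman and B. Lindsay (1996). Projected score methods for approximating conditional scores. *Biometrika*, 83.

## A REMOVING THE HIGH ORDERS: PROOF

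*Proof of Proposition 4.1.* Put $x_j=(e_j-\bar e_j)/s_j$ and $\bar x=\max_j|x_j|\le n^{-a+o(1)}$. Then $E_e\chi_S=x^S:=\prod_{j\in S}x_j$ and $L\bar x\to0$. Since $T_i$ depends on $n^{o(1)}$ treatments,
$$|\pi_i(t)-\bar\pi_i(t)|\le n^{-a+o(1)}.\tag{A.1}$$

**Bias.** By (1) and (A.1),
$$E_e\hat\tau_\infty-\tau=\frac1n\sum_{i,t}(2t-1)\Big\{\frac{\pi_i(t)}{\bar\pi_i(t)}-1\Big\}\{\mu_i(t)-\bar m_i(t)\}=o(n^{-1/2}).\tag{A.2}$$
A set with $f_S\neq0$ lies in some $N_i$, and there are at most $nL^{l-1}$ such sets of size $l$. Cauchy–Schwarz gives
$$(E_eF^{>k})^2\le\sigma^2\sum_{l>k}nL^{l-1}\bar x^{2l}\le2\sigma^2nL^k\bar x^{2k+2}.$$
This is $o(\sigma^2)$ when $a>a_{k+1}^+$.

**Variance.** We have
$$\sqrt n(\hat\tau_k-\bar\tau)=F^{\le k}+n^{-1/2}\sum_iw_i(Y_i-g_i).$$
Write $\chi_j=x_j+r_j\chi_j'$, where $\chi'_j$ is standardized under $P_e$ and $|r_j-1|\le n^{-a+o(1)}$. Consider coefficient vectors indexed by the nonempty subsets of the $N_i$, and define $(\mathcal Df)_S=\sum_{j\notin S}x_jf_{S\cup\{j\}}$. In the basis $\chi'_S$, the nonconstant coefficients of $\sum_S f_S\chi_S$ are $r^S(e^{\mathcal D}f)_S$.

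Each row and column of $\mathcal D$ has at most $L$ nonzero entries, so $\|\mathcal D\|\le L\bar x\to0$. Also $r^S\to1$ uniformly. Hence $\mathrm{Var}_eF^{\le k}=(1+o(1))v_k$. By (2), for every $k$,
$$n\,\mathrm{Var}_e\hat\tau_k=v_k+o(\sigma^2).\tag{A.3}$$
Adding the squared bias finishes the proof. □

## B THE LOWER BOUND: DERIVATION AND PROOF

### B.1 Tools and Reduction

We use three published results.

1. **Hypercontractivity** (O'Donnell, 2014, Theorem 10.21). Let $f$ have degree $k$ in independent bits that take each value with probability at least $p$. Then $\|f\|_q\le(q/p)^{k/2}\|f\|_2$ for $q>2$.
2. **Stein's bound** (Ross, 2011, Theorem 3.6). Let centered $X_i$ have a dependency graph with closed neighborhoods of size at most $L$, and let $\mathrm{Var}\sum X_i=1$. The Wasserstein distance from $\sum X_i$ to $N(0,1)$ is at most $L^2\sum E|X_i|^3+CL^{3/2}(\sum EX_i^4)^{1/2}$.
3. **Local asymptotic minimax theorem** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Call laws $(Q_\theta)_{\theta\in\mathbb R}$ *LAN* if, under $Q_0$, $\log dQ_\theta/dQ_0=\theta Z-\theta^2/2+o_p(1)$ with $Z\to N(0,1)$. For LAN laws, any estimators, and any bounded symmetric loss $\ell$ increasing in $|x|$,
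$$\sup_{I\text{ finite}}\liminf_n\max_{\theta\in I}E_\theta\ell(\hat\theta-\theta)\ge E\ell(N(0,1)).$$

To prove Theorem 4.2, we may pass to a subsequence on which $v=v_k$ is bounded below. For each fixed $\theta$, we construct a prior on $(e,Y)$ such that:

- **(P1)** it gives probability $1-o(1)$ to $\mathcal C_n$;
- **(P2)** $\sqrt{n/v}\,(\tau-\bar\tau)\to\theta$ in probability;
- **(P3)** the marginal laws of the data are LAN.

For bounded uniformly continuous $\ell$, (P1) and (P2) give
$$\sup_{\mathcal C_n}E\ell\{\sqrt{n/v}\,(\hat\tau-\tau)\}\ge E_\theta\ell\{\sqrt{n/v}\,(\hat\tau-\bar\tau)-\theta\}-o(1).$$
Both claims then follow from the third tool, by approximating $x^2$ and $\mathbf 1\{|x|>z\}$ from below.

Put $u_S=f_S/\sqrt v$ for $1\le|S|\le k$, so that $\sum u_S^2=1$, and put $Z=\sum u_S\chi_S$. At most $L$ of the bounded terms $V_{i'}$ contribute to sets inside $B(i,R)$. Therefore
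$$\sum_{S\subseteq B(i,R)}u_S^2\le\phi^2,\qquad\phi:=CL/\sqrt n\le n^{-ka_k^-+o(1)}.\tag{B.1}$$
Assumption 2 gives $\phi=o(n^{-b})$. With $x_j$ as in Appendix A, define
$$\psi_{i,t}=E_e[\{g_i-\bar m_i(t)\}\mathbf 1\{T_i=t\}]=\sum_{\emptyset\ne S\subseteq N_i}p_Sx^S,\qquad\sum_Sp_S^2\le4,\tag{B.2}$$
where the Hoeffding coefficients $p_S$ depend on $(i,t)$.

### B.2 Order One

For $k=1$, take $Y=g$ and $x_j=\theta u_{\{j\}}$. Then $\max_j|e_j-\bar e_j|\le|\theta|\phi\le n^{-a}$. The likelihood ratio $\prod_j(1+\theta u_{\{j\}}\chi_j)$ is LAN, because its factors tend to one uniformly and $\sum u_{\{j\}}^2=1$.

By (B.2),
$$\pi_i(t)\{\mu_i(t)-\bar m_i(t)\}=\theta\sum_jp_{\{j\}}u_{\{j\}}+O(\phi^2)=O(\phi),$$
which gives (P1). Averaging over $i$ and using (A.1),
$$\sqrt n(\tau-\bar\tau)=\theta\sqrt v+O(\sqrt n\phi^2)+O(\sqrt n\,\phi\, n^{-a+o(1)}).$$
Both errors vanish, because $\eta<1/4$ and $a>\eta$. This gives (P2).

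### B.3 A Prior on the Propensities

Now let $k\ge2$. Set $\zeta=(a_k^--a)/4$, $\rho=\lceil1/\zeta\rceil$ and $\beta=n^{-a-2\zeta}$. We call a quantity *negligible* if it is $O(n^{-C})$ for every $C$.

**Patches.** We use the ball-growing decomposition of Linial and Saks (1993). Start a new color, with $W$ the set of uncolored nodes, and pick $i\in W$. Some $l\in\{0,\dots,\rho-1\}$ satisfies
$$|B(i,4R_0(l+1))\cap W|\le n^{1/\rho}\,|B(i,4R_0l)\cap W|,$$
since otherwise a ball would contain more than $n$ nodes. Make the inner set a group of the current color, delete the outer set from $W$, and repeat until $W$ is empty.

Each color covers at least a fraction $n^{-1/\rho}$ of the uncolored nodes, so $m\le n^{\zeta+o(1)}$ colors suffice. Define the *patch* of a group $I$ as $\bigcup_{i\in I}N_i$. Patches of one color are more than $2R_0$ apart. Consequently:

- each $N_i$ lies inside some patch and meets at most $m$ patches;
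- each patch has diameter at most $R-3R_0$, by Assumption 3.

**Signs.** Assign each $S$ with $u_S\ne0$ to one patch containing it. For $\omega^P\in\{\pm1\}^P$, let
$$G_P=\theta\sum_{S\text{ assigned to }P}u_S\,\beta^{-|S|}\prod_{j\in S}\omega^P_j .$$
Under uniform signs, (B.1) gives $\|G_P\|_2\le n^{-4\zeta+o(1)}$. Let $\tilde G_P$ be the centered version of $G_P\mathbf 1\{|G_P|\le n^{-2\zeta}\}$. Hypercontractivity with large fixed $q$ shows that $\|G_P-\tilde G_P\|_1$ is negligible.

Draw the $\omega^P$ independently, with densities $1+\tilde G_P$ relative to uniform signs. Set
$$x_j=\beta\sum_{P\ni j}\omega_j^P,\qquad e_j=\bar e_j+s_jx_j .$$
Then $|x_j|\le m\beta\le n^{-a-\zeta+o(1)}$, so the first part of (1) holds. Let $Q_\theta$ be the resulting marginal law of $D$, and write $E_\theta$ for expectations under this prior. Note that $Q_0=\bar P$.

Replacing every $\tilde G_P$ by $G_P$ changes the prior negligibly in total variation norm. Integrating $dP_e/d\bar P=\prod_j(1+x_j\chi_j)$ against the resulting signed measure shows that $dQ_\theta/d\bar P$ differs negligibly in $L^1(\bar P)$ from
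$$\Lambda_\theta=\sum_M\prod_{S\in M}\theta u_S\chi_S.\tag{B.3}$$
Here $M$ ranges over families of pairwise disjoint sets, with at most one set assigned to each patch.

### B.4 Local Asymptotic Normality

**Local marginals.** By (B.1) and Cauchy–Schwarz,
$$\sum_{S\subseteq B(i,R)}|\theta u_S|\,\|\chi_S\|_\infty\le\delta:=n^{o(1)}L^{k/2}\phi .$$
Since $k\ge2$ and $a_k^->\eta$, we have $L\delta\le n^{-k(a_k^--\eta)+o(1)}\to0$.

For $U\subseteq B(i,R)$, the marginal $\Lambda^U_\theta$ of (B.3) keeps only the sets inside $U$. In its terms with $r$ sets, bound $r-1$ factors in supremum norm and the last sum in $L^2$. This gives
$$\|\Lambda_\theta^U-1\|_\infty\le2\delta,\qquad\Big\|\Lambda_\theta^U-1-\theta\sum_{S\subseteq U}u_S\chi_S\Big\|_2\le|\theta|\phi\delta.\tag{B.4}$$
Apply (B.4) with $U=N_i$, sum over $i$, and use $\sqrt n\phi\delta=O(L\delta)$. We obtain
$$E_\theta F=\theta\sqrt v+o(1),\qquad E_\theta Z=\theta+o(1),\qquad E_\theta\psi_{i,t}=O(\phi).\tag{B.5}$$

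**Normal limit.** Write $Z=(nv)^{-1/2}\sum_iV_i^{\le k}$. Nodes more than $R-R_0$ apart have neighborhoods that meet no common patch. Hence the summands have a dependency graph under $Q_\theta$ with closed neighborhoods of size at most $L$.

By (B.4), each of the at most $nL$ covariances differs by $O(\delta)$ from its value under $\bar P$, so $\mathrm{Var}_\theta Z=1+o(1)$. Hypercontractivity and (B.4) give $E_\theta(V_i^{\le k})^4\le n^{o(1)}$. Stein's bound is then at most $n^{2\eta-1/2+o(1)}$. Thus $Z\to N(\theta,1)$ under $Q_\theta$.

**Second moment.** Orthonormality gives
$$\bar E\Lambda_\theta^2\le\sum_{\bigcup M=\bigcup M'}\ \prod_{S\in M}|\theta u_S|\prod_{S\in M'}|\theta u_S| .$$
Split each pair $(M,M')$ into the connected components of its intersection graph. The sum is at most the exponential of the total weight of all possible components. Components with two sets have $M=M'=\{S\}$, and their total weight is $\theta^2$.

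For a component with $r\ge3$ sets, choose two leaves $S,S'$ of a spanning tree and use $|u_Su_{S'}|\le(u_S^2+u_{S'}^2)/2$. Consider the term with $u_S^2$; the other is symmetric. After $S'$ is deleted, the remaining sets are connected, and they determine $S'$ because $\bigcup M=\bigcup M'$.

Explore these remaining sets from $S$, which may belong to either $M$ or $M'$. Each set has at most one child per node it contains, so there are at most $2^{k(r-1)}$ tree shapes. Each of the $r-2$ non-root sets must contain a specified node, so summing over it contributes at most $\delta$. The total weight of these components is therefore at most
$$2\theta^2\sum_{r\ge3}2^{k(r-1)}\delta^{r-2}=o(1).$$
Hence $\limsup\bar E\Lambda_\theta^2\le e^{\theta^2}$.

**Conclusion.** Let $\varphi(x)=e^{\theta x-\theta^2/2}$, $\varphi_K=\min(\varphi,K)$ and $X\sim N(0,1)$. The normal limit gives $\bar E[\Lambda_\theta\varphi_K(Z)]\to E[\varphi(X)\varphi_K(X)]$. Since $e^{\theta^2}=E\varphi(X)^2$,
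$$\limsup_n\bar E\{\Lambda_\theta-\varphi_K(Z)\}^2\le E\{\varphi(X)-\varphi_K(X)\}^2 .$$
The right side vanishes as $K\to\infty$. Thus $dQ_\theta/d\bar P=\varphi(Z)+o_p(1)$, and $(Q_\theta)$ is LAN.

### B.5 Outcomes That Do Not Leak

We first construct random perturbations of the outcomes, and then turn them into fixed potential outcomes.

**The quantity to cancel.** In (B.2), the terms with $|S|\ge2$ total $O(L(m\beta)^2)=o(m\beta)$. Under uniform signs, Hoeffding's inequality bounds the linear term by $m\beta\log n$ outside a negligible event. The function $\psi_{i,t}$ depends on at most $m$ patches, whose joint density is at most $(1+2n^{-2\zeta})^m\le2$. So under the prior, $|\psi_{i,t}|\le n^{-a}$ outside a negligible event. Let $\psi^\circ_{i,t}$ be $\psi_{i,t}$ clipped to $[-n^{-a},n^{-a}]$.

**Generating the treatments.** Give each node four variables, all independent of one another and of $\omega$:

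- a selector $J_j$, equal to each patch $P\ni j$ with probability $2s_j\beta$, and to $0$ otherwise;
- a bit $D_j^0$;
- a flag $C_j\sim\mathrm{Bernoulli}(1/(2L))$;
- a uniform variable $U_j$.

Set $D_j=(1+\omega_j^P)/2$ if $J_j=P$, and $D_j=D_j^0$ if $J_j=0$. If $j$ lies in $n_j$ patches, choose
$$P(D_j^0=1)=\frac{\bar e_j-s_j\beta n_j}{1-2s_j\beta n_j}.$$
Then $D\mid\omega\sim P_e$.

**Generating the perturbations.** Call $i$ *active* if $C_i=1$, all other flags in $B(i,R-R_0)$ vanish, and all selectors in that ball vanish. The probability $q_{i,t}=P(i\text{ active},T_i=t\mid\omega)$ depends on neither $\omega$ nor $\theta$. It is at least $c/L$ for a constant $c>0$, because $Lm\beta\to0$. Put $\kappa=2Ln^{-a}/c$ and
$$h_{i,t}(\omega)=-\frac{\psi^\circ_{i,t}-E_\theta\psi^\circ_{i,t}}{\kappa q_{i,t}}\in[-1,1].$$
Use $U_i$ to draw a sign $\xi_i$ with mean $h_{i,T_i}(\omega)$ if $i$ is active, and with mean zero otherwise. Then
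$$\kappa E[\xi_i\mathbf 1\{T_i=t\}\mid\omega]=-\psi^\circ_{i,t}+E_\theta\psi^\circ_{i,t}.\tag{B.6}$$

Now condition on $(J,D^0,C)$. This fixes the active nodes and their exposures. The vector $D$ depends only on the signs of selected patches. For active $i$, the function $h_{i,T_i}$ is centered and depends only on patches meeting $N_i$. These patches are unselected, and no two active nodes share one. Since patches are independent, the $\xi_i$ are independent fair signs, independent of $D$. Therefore
$$(D,\xi)\sim Q_\theta\otimes\mathrm{Uniform}\{\pm1\}^n.\tag{B.7}$$

**Fixing the potential outcomes.** Let $W_j=(J_j,D_j^0,C_j,U_j)$. Given $\omega$, draw a table of independent entries $W_j[y]$, one for each $j$ and each $y\in\{0,1\}^{N_j}$. Each entry follows the law of $W_j$ given $\omega$ and $D_j=y_j$. For an assignment $d$, compute $\xi_i(d)$ from $\omega$, $T_i(d)$ and the entries $W_j[d_{N_j}]$. Define
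$$Y_i(d)=g_i(d)+\kappa\xi_i(d).$$
Given $\omega$ and the table, this is a fixed function of the treatments in $B(i,R)$.

If $D\sim P_e$ is drawn independently of the table, the entries it selects have the original conditional law. So (B.7) still holds. The data are equivalent to $(D,\xi)$, and (P3) follows.

**Membership in the class.** For a fixed table, let $\Xi_{i,t}=E_e[\xi_i(D)\mathbf 1\{T_i=t\}]$. The mean of $\kappa\,\Xi_{i,t}$ over tables is the right side of (B.6). Changing the entry $W_j[y]$ changes $\Xi_{i,t}$ by at most $2P_e(D_{N_j}=y)$. By Assumption 3,
$$P_e(D_{N_j}=y)\le\exp\Big(-\tfrac12\sum_{l\in N_j}s_l^2\Big)\le n^{-4}.$$
The Efron–Stein inequality therefore bounds the variance of $\Xi_{i,t}$ over tables by $Ln^{-4}$. By Chebyshev's inequality and a union bound, with prior probability $1-o(1)$, for all $i$ and $t$,
$$\pi_i(t)\{\mu_i(t)-\bar m_i(t)\}=\psi_{i,t}+\kappa\,\Xi_{i,t}=E_\theta\psi_{i,t}+O(1/n).\tag{B.8}$$
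By (B.5), this is $O(\phi)=o(n^{-b})$, which completes (1).

Next, $|Y_i-g_i|=\kappa\le n^{\eta-a+o(1)}=o(\epsilon_n)$. By (B.7), the prior mean of the variance in (2) is at most
$$E\Big(\kappa n^{-1/2}\sum_iw_i\xi_i\Big)^2=O(\kappa^2).$$
Markov's inequality gives (2) with probability $1-o(1)$. This proves (P1).

**The estimand.** Combining (B.8), (A.1) and (B.5),
$$\sqrt n(\tau-\bar\tau)=E_\theta F+O(\sqrt n\,\phi\,n^{-a+o(1)})+o(1)=\theta\sqrt v+o(1).$$
This proves (P2) and Theorem 4.2. Corollary 4.3 follows by combining it with Proposition 4.1. □

## C THE WINDOWS AND LEAKAGE: PROOFS

Both constructions use $T_i=D_i$ and $\bar e_j=1/2$, so that $\chi_j=2D_j-1$ and $w_i=2\chi_i$. Unspecified $g_i$ are zero, and all $\bar m_i(t)$ will be zero.

### C.1 Proof of Theorem 4.4

Partition the nodes into cliques with sizes between $L_0=\lceil n^\eta\rceil$ and $2L_0$. Mark $K=\lfloor n^\lambda/4\rfloor$ of them. In each marked clique $c$, choose $L_1=\lfloor L_0/2\rfloor$ responders and $k$ blocks of $H$ other nodes, all disjoint. Here $H$ is odd, $H\to\infty$, $H=n^{\nu+o(1)}$ and $kH\le L_0/2$.

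Let $\Gamma_c\in\{\pm1\}$ be the product of the $k$ block majorities. For a responder $i$, set $g_i=\chi_i\Gamma_c/2$. Then $V_i=\Gamma_c$, and
$$F=\sigma K^{-1/2}\sum_c\Gamma_c,\qquad\sigma^2=KL_1^2/n\asymp n^{\lambda+2\eta-1}.$$
Majority has mean zero. Its variance at each fixed order converges as $H\to\infty$, with limit $2/\pi$ at order one (O'Donnell, 2014, Section 5.3). This proves the claims about $\sigma^2$ and $v_l$.

**The case $a>a^*$.** By Cauchy–Schwarz, each block majority has mean $O(\sqrt Hn^{-a})$ on $\mathcal C_n$. Hence
$$|E_eF|\le\sigma\sqrt K\,(C\sqrt Hn^{-a})^k=o(\sigma).$$
By (A.2) and (A.3), $\hat\tau_0$ has risk $o(\sigma^2/n)$.

**The case $a<a^*$.** Define $\beta$ by $(\beta\sqrt H)^k=\log n/\sqrt K$. Then $\beta=n^{-a^*+o(1)}\le n^{-a}$ and $\beta\sqrt H\to0$.

Independently in each marked clique, draw signs $\omega_1,\dots,\omega_k$ with density $1+(\theta/\log n)\prod_l\omega_l$. Give the nodes of block $l$ propensity $(1+\beta\omega_l)/2$, and take $Y=g$. The majority of block $l$ has conditional mean $\omega_l\gamma$, where $\gamma=(\sqrt{2/\pi}+o(1))\beta\sqrt H$. Thus $|\mu_i(t)|\le\gamma^k\le\log n/\sqrt K\le n^{-b}$, so (P1) holds. Moreover,
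$$\sqrt n\,\tau/\sigma=\gamma^kK^{-1/2}\sum_c\prod_l\omega_{c,l}\ \longrightarrow\ (2/\pi)^{k/2}\theta$$
in probability, which is (P2).

Relative to $\theta=0$, the likelihood ratio of one clique is
$$1+\frac{\theta}{\log n}\prod_{l=1}^kt_l,\qquad t_l=\tanh\Big\{\operatorname{artanh}(\beta)\sum_{j\in\text{block }l}\chi_j\Big\}.$$
At $\theta=0$, the $t_l$ are independent and centered, with $Et_l^2=(1+o(1))\beta^2H$ and $Et_l^4=O(\beta^4H^2)$. So each of the $K$ independent ratios has variance $(1+o(1))\theta^2/K$ and fourth central moment $O(K^{-2})$. Their product is LAN, and the reduction in Section B.1 gives $n\mathcal R_n\ge v_k-o(\sigma^2)$. □

### C.2 Proof of Proposition 5.1

Let $q=\lceil\log^2n\rceil$. Form $K\sim n/(4q)$ components, each consisting of cliques $A_1,A_2,A_3,A_4$ of size $q$, with consecutive cliques completely joined. Put the leftover nodes in one further clique of size between $q$ and $5q$.

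In each component, choose $p\in A_1$, $j\in A_2$ and $j'\in A_4$. Set $g_p=\chi_p\chi_j/2$, and set $g_i=\chi_i\chi_j\chi_{j'}/2$ for $i\in A_3$. Summing over components,
$$F=n^{-1/2}\sum(\chi_j+q\chi_j\chi_{j'}),\qquad v_1=K/n\to0,\qquad v_2=\sigma^2\sim q/4 .$$

For $R\ge3$, every ball is a whole component, so $\mathcal C_n$ is the same for all such $R$. Theorem 4.2 with $k=2$ and Proposition 4.1 with $k=\infty$ give $n\mathcal R_n=(1+o(1))\sigma^2$.

For $R=1$, define the observable quantity
$$\hat x_j=-w_p(Y_p-g_p)=\chi_j-w_pY_p .$$
By (2), $|\hat x_j|\le2\epsilon_n$. By (1), $E_e\hat x_j=x_j+O(n^{-b})$. Since $j'\notin B(p,1)$, the variable $\hat x_j$ is independent of $\chi_{j'}$. Take
$$\tilde\tau=\hat\tau_1+\frac qn\sum\hat x_j\chi_{j'} .$$
By (A.2), the bias of $\hat\tau_1$ is $-(q/n)\sum x_jx_{j'}+o(n^{-1/2})$. The added term cancels this up to $O(n^{-a-b})=o(n^{-1/2})$, and its variance is at most $4\epsilon_n^2q^2K/n^2=o(\sigma^2/n)$. By (A.3), $\mathrm{Var}_e\hat\tau_1=o(\sigma^2/n)$ as well. Hence $n\mathcal R_n=o(\sigma^2)$. □
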